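# HOW LONG CAN A FALSE COVER SURVIVE? TIGHT BOUNDS ON INTERMEDIATE CLAUSES UNDER θ-SUBSUMPTION

Claude

*Autonomous unpublished manuscript*

▷ Bounding the size of clauses makes ideal refinement under θ-subsumption possible. It also creates false covers: pairs of clauses that are adjacent only because every clause between them is too large. We ask how far the bound must be raised to expose them. We show that, in any first-order language, if some clause lies strictly between two clauses of at most $m$ literals, then so does one of at most $2(m+1)^2$ literals. Quadratic growth is necessary already with one binary predicate and one unary function symbol. For function-free clauses of arity at most $a$, with $a\geq 2$ fixed, the worst case over all such languages is $\Theta(m^{2-1/(2a-2)})$. For each $a$, a single language attains this up to a polylogarithmic factor. ◁

## 1. INTRODUCTION

### 1.1. Covers in Restricted Search Spaces

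Van der Laag and Nienhuys-Cheng [4] proved that the set $\mathscr C$ of all clauses, ordered by θ-subsumption, has no ideal (locally finite, complete, and proper) refinement operator once the language has a symbol of arity at least 2. They recovered ideal operators on finite sets $\mathscr R(k,m)$. Such a set consists of the reduced clauses with $newsize\leq(k,m)$, that is, with at most $m$ literals, each of size at most $k$.

An ideal operator must return every cover of the clause it refines. But a cover in $\mathscr R(k,m)$ need not be a cover in $\mathscr C$. If it is not, we call it *false*. A false cover is thus a step that every ideal operator has to make, although it jumps over a clause.

*Example.* Let $C=\{p(X,Y),p(Y,X)\}$ and $D=\{p(X,X)\}$. A clause strictly between them describes a loop-free directed graph that contains a 2-cycle and is not bipartite. This takes four literals, as in $C\cup\{p(X,Z),p(Y,Z)\}$. So $D$ is a false cover of $C$ for $m=2$ and $m=3$, and is exposed at $m=4$.

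How long can a false cover survive as the bound grows? The bound $k$ plays no part, since a generalization of $D$ has no larger literals than $D$. The question is how many literals the smallest clause strictly between $C$ and $D$ can have. When such clauses exist, we denote this number by $sep(C,D)$.

### 1.2. Upper and Lower Bounds

Suppose that $C$ and $D$ have at most $m$ literals and that $sep(C,D)$ is defined. We prove the following.

1. In every language, $sep(C,D)\leq 2(m+1)^2$, whatever the arities and term depths (Theorem 3.1).
2. With one binary predicate and one unary function symbol, and term depth growing with $m$, $sep(C,D)$ can be $\Omega(m^2)$ (Theorem 4.1).
3. If the arguments of each literal contain at most $a$ symbol occurrences in all, for a fixed $a\geq2$, then $sep(C,D)=O(m^{2-1/(2a-2)})$ (Theorem 3.2).
4. Function-free clauses of arity at most $a$ attain this order if the number of predicates may grow with $m$ (Theorem 4.2). Nine predicates suffice to attain it up to a polylogarithmic factor (Corollary 4.1).

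The exponents for arities $2,3,4,\ldots$ are therefore $3/2,\ 7/4,\ 11/6,\ldots$.

### 1.3. Related Work

Arias and Khardon [1] showed that size-bounded sets of clauses have exponentially long chains and large branching factors.

For clauses without function symbols and constants, θ-subsumption is the homomorphism order of relational structures, where covers are called gaps. Welzl [8] proved that the order of undirected graphs is dense above $K_2$. The later proof of Nešetřil and Perles (see [3]) uses an auxiliary graph of exponential chromatic number. Nešetřil and Tardif [5, 6] gave further proofs and characterized the gaps of relational structures in terms of trees. Ten Cate and Dalmau [2] gave a construction, polynomial for a fixed relational language, of a *frontier* of an acyclic structure. This is a finite complete set of its proper generalizations.

Two of our constructions come from this work. The clause of Section 3.2 splits a variable on a cycle, in the manner of the arrow construction of [5], and generalizes the clauses $K_n$ of [4]. The clause of Section 3.3 is the frontier of [2], extended to function symbols.

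For a fixed relational language, a polynomial bound on $sep$ can be extracted from the earlier constructions. Its degree grows with the arity, however, because the frontier can have of the order of $m^a$ literals. Our contribution is the counting arguments that bring the exponent down to 2 or less, together with the matching lower bounds. We know of no earlier work that determines the size of a smallest intermediate clause or structure.

## 2. NOTATION AND DEFINITIONS

### 2.1. Clauses and Separators

A language has finitely many symbols, and a clause is a finite set of literals.

- $C\succeq D$ means that $C\theta\subseteq D$ for some substitution $\theta$. We write $C\succ D$ if moreover $D\not\succeq C$.
- A clause is *reduced* if it is not equivalent to a proper subset of itself. Every clause has an equivalent reduced subset [7].
- A *separator* of $C\succ D$ is a clause $E$ with $C\succ E\succ D$. If there is none, then $C$ *covers* $D$. Otherwise $sep(C,D)$ is the least value of $|E|$.
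- A *position* in a literal is the place of an occurrence of a variable, constant, or function symbol. The *length* of a literal is its number of positions. For a function-free literal this is the arity.
- $rsize(L)$ is the number of symbol occurrences in $L$ minus the number of distinct variables, and $maxsize(C)$ is its maximum over $L\in C$. The set $\mathscr R(k,m)$ consists of the reduced clauses with $maxsize(C)\leq k$ and $|C|\leq m$.

We use three facts from [4, Lemma 4.1 and Propositions 4.1 and 4.2]. If $D\theta=D$, then some positive power of $\theta$ fixes every literal of $D$. Each $\mathscr R(k,m)$ is finite up to renaming. If $E\succeq D$, then $maxsize(E)\leq maxsize(D)$.

### 2.2. Components and Trees

- The *incidence graph* of a clause has its literals and variables as nodes. It has one edge between $L$ and $V$ for each occurrence of $V$ in $L$.
- A *component* is the set of literals of a connected component of this graph. A clause subsumes $C$ iff each of its components does.
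- A component is a *tree* if its incidence graph has no cycle. Two parallel edges count as a cycle, so no literal of a tree has a repeated variable.
- In a tree $T$, $\deg V$ is the number of literals containing $V$. For such a literal $L$, the *branch* $B(V,L)$ consists of $L$ and all literals whose path to $V$ passes through $L$. The branches at $V$ partition $T$ and share only the variable $V$.
- If a root literal is chosen in a tree, every other literal has one *parent* variable, the first on its path to the root. The remaining variables of a literal are its *children*.

*Lemma 2.1. In a tree $T$ we have $\sum_V(\deg V-1)=|T|-1$. If every variable $V$ is assigned a literal $\mu(V)\in T$ containing it, then some $L\in T$ satisfies $\mu(V)=L$ for all variables $V$ of $L$.*

PROOF. The equation says that the incidence graph has one edge fewer than it has nodes. Hence there are only $|T|-1$ pairs $(V,L)$ with $V$ in $L$ and $\mu(V)\neq L$, and some $L$ is in none of them. □

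## 3. SMALL SEPARATORS

Throughout this section, $C\succ D$ and $|C|,|D|\leq m$. We may assume that $D$ is reduced. We fix a component $T$ of $D$ with $T\not\succeq C$.

### 3.1. Lifts and Obstacles

A *lift* is a clause $G$, together with a substitution $\pi$, such that $G\pi\subseteq D$ and there is no $\sigma$ with

$$T\sigma\subseteq G\quad\text{and}\quad V\sigma\pi=V\text{ for all variables }V\text{ of }T. \tag{1}$$

Every subset of a lift is a lift. An *obstacle* is a lift $G$ with $G\not\succeq C$.

*Lemma 3.1. If $G$ is an obstacle, renamed apart from $C$, then $C\cup G$ is a separator.*

PROOF. Clearly $C\succ C\cup G$. Extend $\pi$ to the variables of $C$ so that $(C\cup G)\pi\subseteq D$. It remains to show that $D\not\succeq C\cup G$.

Assume $D\tau\subseteq C\cup G$. Since $D$ is reduced, $D\tau\pi=D$. Hence some $(\tau\pi)^n$ with $n\geq1$ fixes all variables of $D$. Put $\sigma=(\tau\pi)^{n-1}\tau$. Then $D\sigma\subseteq C\cup G$ and $V\sigma\pi=V$ for all variables $V$ of $D$, so $\sigma$ sends these variables to variables. Since $T$ is connected, $T\sigma\subseteq C$ or $T\sigma\subseteq G$. The first contradicts the choice of $T$, and the second gives (1). □

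### 3.2. Components with a Cycle

*Lemma 3.2. If $T$ is not a tree and $n(n-1)>m$, then there is an obstacle with at most $n(m-1)+n(n-1)$ literals.*

PROOF. Choose an edge on a cycle, say an occurrence of $V$ in $L$. For $1\leq i\leq n$, let $\nu_i$ rename each variable $U$ of $T$ to $U_i$. Let $L[i,j]$ be $L\nu_i$ with $V_j$ put at the chosen position. Define

$$K=\bigcup_i\,(T\setminus\{L\})\nu_i\ \cup\ \{L[i,j]\mid i\neq j\},$$

and let $\pi$ erase the indices.

Assume that $\sigma$ satisfies (1) for $K$. Give a variable $U$ the index $i$ if $U\sigma=U_i$. Give a literal $M\ne L$ the index $i$ if $M\sigma=M\nu_i$, and give $L$ the index $i$ if $L\sigma=L[i,j]$. The ends of the chosen edge have different indices, while the ends of every other edge have equal indices. This is impossible on a cycle, so $K$ is a lift.

Assume $K\varphi\subseteq C$. No $L[i,i]\varphi$ is in $C$, for then $T\nu_i\varphi\subseteq C$. Suppose that $L[i,j]\varphi=L[i',j']\varphi$. Then $V_j\varphi=V_{j'}\varphi$, and the literals $L\nu_i\varphi$ and $L\nu_{i'}\varphi$ agree outside the subterm at the chosen position. If $j\neq j'$, we get $L[j,j]\varphi=L[j,j']\varphi\in C$. If $i\neq i'$, we get $L[i,i]\varphi=L[i',i]\varphi\in C$. Both are impossible. Hence $C$ contains $n(n-1)>m$ different literals, a contradiction. □

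*Example.* For $T=\{p(X,X)\}$, the clause $K$ is the complete graph $K_n$ of [4].

### 3.3. The Frontier of a Tree

Now let $T$ be a tree. This subsection uses neither $C$ nor the reducedness of $D$.

*3.3.1. Pointers.* For every variable $V$ of $T$ and every literal $L$ containing it, take a new variable $V^L$, called a *pointer* of $V$. For $M\in T$, let $\sigma_M$ send each variable $V$ of $T$ to $V^L$, where $L$ is the first literal on the path from $V$ to $M$. We call $L\sigma_L$ the *sink* of $L$. If $M\neq L$, then $L\sigma_M$ differs from this sink in exactly one pointer, that of the variable through which the path from $L$ to $M$ leaves $L$.

*3.3.2. Tips.* A *tip* is a term $t$ occurring in $T$ that is either a constant or of the form $f(V_1,\ldots,V_r)$, where the $V_i$ are variables that occur in $T$ only inside occurrences of $t$. Different occurrences of tips do not overlap. For every tip $t$, take a new variable $Z_t$.

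*3.3.3. Versions.* A *version* of a literal of $D$ is obtained in two steps. First replace any number of occurrences of tips $t$ by $Z_t$. Then replace every remaining occurrence of a variable of $T$ by one of its pointers. The *frontier* $F$ is the set of all versions of literals of $D$, except the sinks of the literals of $T$.

Let $\pi$ send $V^L$ to $V$ and $Z_t$ to $t$. Then $F$ is a lift. Indeed, a substitution as in (1) would choose a pointer for every variable of $T$, and by Lemma 2.1 it would send some literal to its sink.

*Lemma 3.3. If $E\succeq D$ and $T\not\succeq E$, then $E\succeq F$.*

PROOF. Let $E\eta\subseteq D$, and choose a root $R\in T$. For each variable $Y$ of $E$ we define $Y\psi$ according to the term $s=Y\eta$.

(a) *$s$ is a variable $V$ of $T$.* Say that a literal $L$ containing $V$ *fails at* $Y$ if no substitution sending $V$ to $Y$ maps $B(V,L)$ into $E$. Some $L$ fails, since $T\not\succeq E$. Choose a failing $L$, with $R\notin B(V,L)$ if possible, and put $Y\psi=V^L$.

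(b) *$s$ contains a tip.* Obtain $Y\psi$ from $s$ by replacing every occurrence of a tip $t$ by $Z_t$, and the remaining variables of $T$ by any of their pointers.

(c) *$s$ occurs in $T$, is not a variable, and contains no tip.* Take an innermost nonvariable subterm $u$ of $s$. Since $u$ is not a tip, one of its variables $V$ has an occurrence, in some $M\in T$, that is not inside an occurrence of $u$. As $V$ occurs only once in $M$, the term $s$ does not occur in $M$. Put $Y\psi=s\sigma_M$. This term contains $V^M$.

(d) *Otherwise* $s$ does not occur in $T$, and so contains no variable of $T$. Put $Y\psi=s$.

For each $N\in E$, the literal $N\psi$ is a version of $L=N\eta$. Assume that $L\in T$ and that $N\psi$ is its sink. A sink contains no $Z_t$ and no pointer to another literal, so no variable of $N$ falls under (b) or (c). None falls under (d), because $L\in T$. Since $L$ has no repeated variable, $N$ is therefore $L$ with each variable $V$ renamed to a variable $Y_V$, and $Y_V\psi=V^L$.

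If $U$ is a child of $L$, then $R\in B(U,L)$. By the choice in (a), no literal other than $L$ fails at $Y_U$. We can therefore map $L$ to $N$ and, at the same time, map all other branches at the children of $L$ into $E$. If $L=R$, this gives $T\succeq E$. Otherwise let $V$ be the parent of $L$. Then $L$ does not fail at $Y_V$, contrary to $Y_V\psi=V^L$. Hence $E\psi\subseteq F$. □

### 3.4. Small Obstacles in a Large Frontier

The frontier can be very large. We show that in this case a small part of it already fails to subsume $C$.

For $M\in T$, put $S_M=(T\setminus\{M\})\sigma_M$, and let $S=\bigcup_M S_M$. A literal of $S$ is determined by a variable and an ordered pair of different literals containing it. If all degrees are at most $n$, Lemma 2.1 gives

$$|S|\leq\sum_V\deg V\,(\deg V-1)\leq n(m-1). \tag{2}$$

For a tip $t$, choose $M\in T$ containing it. Let $S_t$ be the result of replacing every occurrence of $t$ in $T$ by $Z_t$ and then applying $\sigma_M$. All the sets $S_M$ and $S_t$ are subsets of $F$.

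*Lemma 3.4. Let $\varphi$ be a substitution.*

1. *If $V$ occurs in two different literals $M,M'\in T$ and $(S_M\cup S_{M'})\varphi\subseteq C$, then $V^M\varphi\neq V^{M'}\varphi$.*
2. *If $S_t\varphi\subseteq C$, then $Z_t\varphi$ is not an instance of $t$.*

PROOF. (1) The substitution $\sigma_{M'}\varphi$ maps $B(V,M)$ into $C$, and $\sigma_M\varphi$ maps all other branches at $V$ into $C$. If they agreed on $V$, they would combine to give $T\succeq C$.

(2) Assume $Z_t\varphi=t\rho$, and let $M$ be the literal used to define $S_t$. Apply $\rho$ to the variables of $t$ and $\sigma_M\varphi$ to the other variables of $T$. Since the variables of $t$ occur only inside occurrences of $t$, this maps $T$ onto $S_t\varphi\subseteq C$, a contradiction. □

*Lemma 3.5. Suppose that $L\in D$ has more than $m$ versions in $F$ and contains $h$ occurrences of tips. Then there is an obstacle with at most $|S|+m+1+m\cdot\min(h,m+1)$ literals.*

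PROOF. Choose a set $Q\subseteq F$ of $m+1$ versions of $L$ in which at most $\min(h,m+1)$ variables $Z_t$ occur. If $h\leq m+1$, any choice will do. Otherwise take versions that each replace a single occurrence of a tip. Let $G$ be the union of $S$, $Q$, and the sets $S_t$ for which $Z_t$ occurs in $Q$.

Assume $G\varphi\subseteq C$, and consider two members of $Q$. Either some occurrence of a tip is replaced in just one of them, or they have different pointers of the same variable at some position. In both cases their images differ, by Lemma 3.4. Thus $|C|>m$, a contradiction. □

*Lemma 3.6. Suppose that all literals of $C$ have length at most $a$ and that $n(n-1)>am$. If some variable $V$ of $T$ has degree at least $n$, then there is an obstacle with at most $nm$ literals.*

PROOF. Let $M_1,\ldots,M_n$ be different literals containing $V$, and let $G=\bigcup_i S_{M_i}$. Assume $G\varphi\subseteq C$. By Lemma 3.4, the terms $s_i=V^{M_i}\varphi$ are pairwise different.

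Let $p_j$ be the position of $V$ in $M_j$, and put $N_{ij}=M_j\sigma_{M_i}\varphi$. Then $N_{ij}$ is $N_{jj}$ with $s_i$ put at position $p_j$. We have $N_{ij}\in C$ for $i\neq j$. On the other hand $N_{jj}\notin C$, since otherwise $T\sigma_{M_j}\varphi\subseteq C$.

The literals of $C$ have at most $am$ positions in all. So there are different pairs $(i,j)$ and $(i',j')$ with $N_{ij}=N_{i'j'}$ and $p_j=p_{j'}$. Then $s_i=s_{i'}$, so $i=i'$ and $j\neq j'$. Putting $s_j$ at position $p_j$ in both literals gives $N_{jj}=N_{jj'}\in C$, a contradiction. □

### 3.5. The Upper Bounds

*Theorem 3.1. Let $C\succ D$ be clauses of any first-order language, each with at most $m$ literals. If $C$ does not cover $D$ in $\mathscr C$, then $sep(C,D)\leq2(m+1)^2$.*

PROOF. By Lemma 3.1, it suffices to find an obstacle with at most $2m^2+m+1$ literals. If $D\setminus T\not\succeq C$, then $D\setminus T$ is one. If $T$ is not a tree, apply Lemma 3.2 with $n=m+1$.

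In the remaining case, $T$ is a tree and $D\setminus T\succeq C$. Let $E$ be a separator. From $D\setminus T\succeq C\succeq E$ and $D\not\succeq E$ we get $T\not\succeq E$. Lemma 3.3 gives $E\succeq F$. Since $E\not\succeq C$, the frontier $F$ is an obstacle. If every literal of $D$ has at most $m$ versions in $F$, then $|F|\leq m^2$. Otherwise apply Lemma 3.5, using $|S|\leq m(m-1)$. □

*Corollary 3.1. Let $C,D\in\mathscr R(k,m)$ and $m'\geq2(m+1)^2$. Then $C$ covers $D$ in $\mathscr R(k,m')$ iff $C$ covers $D$ in $\mathscr C$.*

PROOF. A cover in $\mathscr C$ is a cover in every subset containing both clauses. If there is a separator, then a smallest one is reduced, has at most $m'$ literals, and has $maxsize$ at most $maxsize(D)\leq k$. □

*Theorem 3.2. Fix $a\geq2$. If, in addition to the assumptions of Theorem 3.1, all literals of $C$ and $D$ have length at most $a$, then $sep(C,D)=O(m^{2-1/(2a-2)})$. The implied constant depends only on $a$.*

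PROOF. Let $n$ be the least positive integer with $n(n-1)>am$, so that $n=O(\sqrt m)$. There is an obstacle with $O(m^{3/2})$ literals in each of the following cases:

- $D\setminus T\not\succeq C$;
- $T$ is not a tree (Lemma 3.2);
- $T$ is a tree with a variable of degree at least $n$ (Lemma 3.6);
- $T$ is a tree with all degrees below $n$, and some literal has more than $m$ versions in $F$ (Lemma 3.5 and (2), with $h\leq a$).

Since $3/2\leq2-1/(2a-2)$, we may assume that none of these holds. Then $F$ is an obstacle, as in the proof of Theorem 3.1, and we estimate its size.

A literal outside $T$ has at most $2^a$ versions. Choose a root in $T$. For $L\in T$, let $d_L$ be the greatest degree of a child of $L$, or 1 if $L$ has no child. Every variable is a child of exactly one literal, so $\sum_L d_L<2m$ by Lemma 2.1.

The number of versions of $L$ in $F$ is at most $2^a\,n\,d_L^{\,a-1}$, and it is also at most $m$. It is therefore at most the weighted geometric mean

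$$\left(2^a\,n\,d_L^{\,a-1}\right)^{1/(a-1)}m^{1-1/(a-1)}=O\!\left(d_L\,m^{1-1/(2a-2)}\right).$$

Summing over $L$ and applying Lemma 3.1 completes the proof. □

*Remark.* For a fixed language and a fixed $k$, the lengths of literals are bounded. So the false covers of $\mathscr R(k,m)$ are then exposed at a bound that is subquadratic in $m$.

## 4. LONG-LIVED FALSE COVERS

### 4.1. Critical Literals

In this section the languages have no constants and no predicates of arity 0, so every term and every literal contains a variable. Consequently, a connected clause that subsumes the union of two variable-disjoint clauses subsumes one of them. By the frontier of a tree $T$ we mean the clause $F$ of Section 3.3, constructed with $T$ in the role of $D$.

*Lemma 4.1. Let $T$ be a tree with frontier $F$, and let $C$ share no variable with $T$ or $F$. Suppose that*

1. *$T\not\succeq C$ and $F\not\succeq C$;*
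2. *there is a set $\Lambda\subseteq F$ with $|\Lambda|>|T|$ such that $F\setminus\{\lambda\}\succeq C$ for every $\lambda\in\Lambda$.*

*Put $D=C\cup T$. Then $C\succ D$, $C$ does not cover $D$, and $sep(C,D)\geq|\Lambda|$.*

PROOF. If $G\psi\subseteq F$ and $G\not\succeq C$, then $G\psi$ contains $\Lambda$. Thus

$$G\succeq F\text{ and }G\not\succeq C\quad\text{imply}\quad|G|\geq|\Lambda|. \tag{3}$$

In particular $T\not\succeq F$. As also $T\not\succeq C$, we get $T\not\succeq C\cup F$. It follows that $C\succ C\cup F\succ D$.

Let $E$ be any separator, and let $G$ be a component of $E$ with $G\not\succeq C$. Since $G\succeq C\cup T$, we have $G\succeq T$. Since $C\succeq E$ and $D\not\succeq E$, we have $T\not\succeq G$. Lemma 3.3 gives $G\succeq F$, and (3) applies. □

We call the members of $\Lambda$ *critical*. In both constructions below, the literals of $C$ force any mapping of $F$ into $C$ to select a critical literal, and then leave that literal without an image.

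### 4.2. One Unary Function Symbol

*Theorem 4.1. In the language with one binary predicate $p$ and one unary function symbol $f$ there are, for all large $m$, clauses $C\succ D$ of at most $m$ literals such that $C$ does not cover $D$ and $sep(C,D)=\Omega(m^2)$.*

PROOF. For large $n$, let

$$T=\{p(f^j(V),W_j)\mid0\leq j\leq n\}.$$

This is a tree. It has no tips, because $V$ occurs outside $f(V)$ when $j=0$. Write $V_0,\ldots,V_n$ for the pointers of $V$, and identify $W_j$ with its only pointer. Then $F$ consists of the literals

$$L_{ij}=p(f^j(V_i),W_j),\qquad i\neq j.$$

Let $C$ consist of all literals $p(f^{n+h}(X_u),Y_w)$, with $0<|h|\leq n$ and $u,w\in\{1,\ldots,5\}$, that satisfy the following rules:

(i) if $h=1$, then $u=w$;

(ii) if $h=2$, then $(u,w)$ is one of $(1,1),(1,2),(2,3),(3,3),(3,4),(4,5),(5,5)$;

(iii) if $h=n-1$, then $(u,w)=(1,5)$;

(iv) $(u,w)\neq(2,4)$.

Then $|C\cup T|\leq51n+1$. We verify the conditions of Lemma 4.1.

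*$T$ does not subsume $C$.* The literals with $j=0$ and $j=n$ force $V$ to be mapped to some $f^s(X_u)$ with $0\leq s\leq n$. The literal with $j=n-s$ then has no image, since $h=0$ is not allowed.

*$F$ does not subsume $C$.* Assume $F\varphi\subseteq C$. For $0<i<n$, the same argument shows that $V_i\varphi=f^{n-i}(X_{u_i})$ for some $u_i$, since $j=i$ is the only index for which $L_{ij}$ is absent. So $L_{ij}$ is mapped to a literal with $h=j-i$.

By (i), $W_{i+1}\varphi=Y_{u_i}$. By (ii) and (iii), the sequence $u_1,\ldots,u_{n-1}$ runs from 1 to 5 in steps of 0 or 1. Hence $u_x=2$ and $u_y=4$ for some $x<y$. The image of $L_{x,y+1}$ then violates (iv).

*Critical literals.* Let $2\leq x$ and $x+2\leq y\leq n-3$. For $-1\leq i\leq n$, put $u_i=1,2,3,4,5$ according as $i<x$, $i=x$, $x<i<y$, $i=y$, or $i>y$. Map $V_i$ to $f^{n-i}(X_{u_i})$ and $W_j$ to $Y_{u_{j-1}}$.

The image of $L_{ij}$ has $h=j-i$ and $(u,w)=(u_i,u_{j-1})$, so rules (i) and (ii) hold. Rule (iii) holds because $u_0=u_1=1$ and $u_{n-2}=u_{n-1}=5$. Rule (iv) fails only for $L_{x,y+1}$. This gives $\binom{n-5}{2}$ critical literals, and we take $n=\lfloor(m-1)/51\rfloor$. □

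### 4.3. Function-Free Clauses

The estimate in Theorem 3.2 suggests what an extremal tree should look like. It needs many literals whose parent has degree about $\sqrt m$ and whose $a-1$ children have degree about $m^{1/(2a-2)}$. We now construct such a tree.

Fix $a\geq2$ and put $r=a-1$. For $d\geq2$, let

$$J=\{1,\ldots,d\}^r,\qquad n=|J|=d^r,\qquad B=d^{r-1}.$$

Let $j\mapsto j^+$ be a permutation of $J$ without fixed points.

*4.3.1. The Tree.* The clause $T$ contains the path

$$first(V_0),\ next(V_0,V_1),\ \ldots,\ next(V_B,V_{B+1}),\ last(V_{B+1}).$$

For each $0\leq b\leq B+1$, it contains

$$g_1(V_b,X_b),\qquad g_2(V_b,X'_b),\qquad P_{bj}=p(V_b,W_{bj1},\ldots,W_{bjr})\quad(j\in J).$$

For each $W=W_{bji}$, it contains

$$q_1(W),\ \ldots,\ q_d(W),\qquad tag_{j_i}(W),\qquad g(W,Y_{bji}).$$

This is a tree without tips, and $|T|=O(Bnd)=O(n^2)$.

We identify $X_b$, $X'_b$, and $Y_{bji}$ with their only pointers. Every other pointer has a *direction*, which names the literal it points to:

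- For $V_b$, the directions are *left* and *right* (along the path), $g_1$, $g_2$, and $j\in J$ (to $P_{bj}$).
- For $W_{bji}$, they are $q_1,\ldots,q_d$, *tag*, $g$, and $up_{j_i}$ (to $P_{bj}$).

*4.3.2. The Clause $C$.* The variables of $C$ are of four kinds:

- tuples $v=(\tau,\omega,\alpha,\beta)$, with direction $\tau\in\{\mathit{left},\mathit{right},g_1,g_2\}\cup J$ and marks $\omega\in\{-1,0,1\}$, $\alpha,\beta\in\{0,1\}$;
- pairs $w=(\tau,\gamma)$, with direction $\tau\in\{q_1,\ldots,q_d,tag,g,up_1,\ldots,up_d\}$ and mark $\gamma\in\{0,1\}$;
- $x_j$ for $j\in J$;
- $y_0,\ldots,y_d$.

The clause $C$ contains every literal of a form in the first column below, unless the second or third column excludes it. Stars and subscripts on $\tau,\omega,\gamma$ refer to the corresponding argument.

| Literal | Excluded by direction if | Excluded by marks if |
|---|---|---|
| $first(v)$ | $\tau=\mathit{left}$ | $\omega\neq-1$ |
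| $last(v)$ | $\tau=\mathit{right}$ | $\omega\neq1$ |
| $next(v,v^*)$ | $\tau=\mathit{right}$ and $\tau^*=\mathit{left}$ | $(\omega,\omega^*)\notin\{(-1,-1),(-1,0),(0,1),(1,1)\}$ |
| $g_1(v,x_j)$ | $\tau=g_1$ | $\tau=j$ and $\alpha=0$ |
| $g_2(v,x_j)$ | $\tau=g_2$ | $\tau=j$ and $\beta=0$ |
| $q_l(w)$ | $\tau=q_l$ | never |
| $tag_l(w)$ | $\tau=tag$, or $\tau=up_{l'}$ with $l'\neq l$ | never |
| $g(w,y_0)$ | $\tau=g$ | $\gamma=1$ |
| $g(w,y_l)$, $l\geq1$ | $\tau=g$ | $\tau=q_l$ and $\gamma=0$ |
| $p(v,w_1,\ldots,w_r)$ | $\tau=j\in J$ and $\tau_i=up_{j_i}$ for all $i$ | (A) or (B) holds |

The last two conditions are as follows.

(A) For some $j\in J$ we have $\tau=j^+$ and $\tau_i=up_{j_i}$ for all $i$. Moreover $\omega=0$, $\alpha=1$, and some $\gamma_i=0$.

(B) $\beta=1$, and for all $i$ we have $\gamma_i=1$ and $\tau_i\in\{q_1,\ldots,q_d\}$.

There are $O(n)$ variables of the kinds $v$ and $x$, and $O(d)$ of the kinds $w$ and $y$. Hence $|C|=O(n^2+nd^r+d^2)=O(n^2)$.

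*Lemma 4.2. $T\not\succeq C$. Moreover, if $F\varphi\subseteq C$, then $\varphi$ sends every pointer whose direction is not tag to a variable with the same direction.*

PROOF. Let $U$ be one of the $V_b$ or $W_{bji}$, and let $c$ be a variable of $C$ of the matching kind. Define $\mu_U(c)$ to be the literal at $U$ named by the direction of $c$. If $U=W_{bji}$ and this direction is $up_l$ with $l\neq j_i$, let $\mu_U(c)=tag_{j_i}(U)$. For the remaining variables $U$ of $T$, let $\mu_U$ always give the only literal containing $U$.

The second column of the table ensures the following for every $L\in T$: if $L\sigma\in C$, then $\mu_U(U\sigma)\neq L$ for some variable $U$ of $L$. By Lemma 2.1, $T\not\succeq C$.

Now let $F\varphi\subseteq C$. Every pointer of a $V_b$ or $W_{bji}$ occurs in $F$, and so is sent to a variable of the matching kind. For $M\in T$, apply Lemma 2.1 to the assignment $U\mapsto\mu_U(U\sigma_M\varphi)$. Since $\sigma_M\varphi$ maps $T\setminus\{M\}$ into $C$, the literal provided by that lemma must be $M$. Thus $\mu_U(U^M\varphi)=M$ for all $U$ in $M$. Unless $M$ is a *tag* literal, this determines the direction of $U^M\varphi$. □

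Write $V_b^j$ for the pointer of $V_b$ with direction $j$. For $1\leq b\leq B$ and $j,h,l\in J$, let $\lambda(b,j,h,l)\in F$ be the version of $P_{bj}$ that uses $V_b^h$ and, for each $i$, the pointer of $W_{bji}$ with direction $q_{l_i}$.

*Lemma 4.3. $F\not\succeq C$.*

PROOF. Assume $F\varphi\subseteq C$. By the marks of a pointer we mean those of its image. Directions are preserved as stated in Lemma 4.2.

For all $j,h\in J$, the frontier contains $first(V_0^j)$, $last(V_{B+1}^j)$, and every $next(V_b^j,V_{b+1}^h)$. Let $b$ be least such that some $V_b^j$ has $\omega\neq-1$. Then $b\geq1$, and every $V_b^j$ has $\omega\in\{-1,0\}$, so $b\leq B$. One of them has $\omega=0$, so all $V_{b+1}^h$ have $\omega=1$. Therefore all $V_b^j$ have $\omega=0$.

Choose $j$ and $h$ with $X_b\varphi=x_{j^+}$ and $X'_b\varphi=x_h$. By the rows for $g_1$ and $g_2$, the pointer $V_b^{j^+}$ has $\alpha=1$ and the pointer $V_b^h$ has $\beta=1$.

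Consider the version of $P_{bj}$ that uses $V_b^{j^+}$ and the *up* pointers of all the $W_{bji}$. It is in $F$ because $j^+\neq j$. By (A), all these *up* pointers have $\gamma=1$. By the rows for $g$, each $Y_{bji}$ is then mapped to some $y_{l_i}$ with $l_i\geq1$, and the pointer of $W_{bji}$ with direction $q_{l_i}$ has $\gamma=1$. Now (B) excludes the image of $\lambda(b,j,h,l)$, a contradiction. □

*Lemma 4.4. $F\setminus\{\lambda(b,j,h,l)\}\succeq C$ for all $1\leq b\leq B$ and $j,h,l\in J$.*

PROOF. Send each pointer that has a direction to a variable with the same direction, choosing the marks as follows.

- A pointer of $V_c$ gets $\omega=\operatorname{sign}(c-b)$. It gets $\alpha=1$ iff its direction is $j^+$, and $\beta=1$ iff its direction is $h$.
- For each $i$, the pointers of $W_{bji}$ with directions $up_{j_i}$ and $q_{l_i}$ get $\gamma=1$. All other pointers of $W$-variables get $\gamma=0$.

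Send every $X_c$ to $x_{j^+}$ and every $X'_c$ to $x_h$. Send each $Y_{bji}$ to $y_{l_i}$, and all other $Y$-variables to $y_0$.

The second column of the table excludes only images of sinks, and sinks are not in $F$. The third column excludes no image in the rows other than that of $p$.

Consider a version of $P_{ce}$. Condition (A) requires the direction $e^+$ with $\alpha=1$ and $\omega=0$, so $e=j$ and $c=b$. But then all the *up* pointers have $\gamma=1$, so (A) does not hold. Condition (B) forces $(c,e)=(b,j)$ and the directions $h,q_{l_1},\ldots,q_{l_r}$. It therefore holds only for $\lambda(b,j,h,l)$. □

*Theorem 4.2. Fix $a\geq2$. For all large $m$ there are function-free clauses $C\succ D$ of at most $m$ literals, in a language of arity at most $a$ that depends on $m$, such that $C$ does not cover $D$ and $sep(C,D)=\Omega(m^{2-1/(2a-2)})$.*

PROOF. We have $|C\cup T|\leq c\,d^{2r}$, where $c$ depends only on $a$. By Lemmas 4.2–4.4, Lemma 4.1 applies for large $d$, with $Bn^3=d^{4r-1}$ critical literals. Take the largest $d$ with $c\,d^{2r}\leq m$, and note that $(4r-1)/(2r)=2-1/(2a-2)$. □

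*Corollary 4.1. For every $a\geq2$ there is a single function-free language, with nine predicates of arity at most $a$, in which Theorem 4.2 holds with the bound $\Omega\big((m/\log m)^{2-1/(2a-2)}\big)$.*

PROOF. Give the $2d$ predicates $q_l$ and $tag_l$ different binary codes of length $e=\lceil\log_2 2d\rceil$, and write $u_1\cdots u_e$ for the code of such a predicate $u$. In $T$, replace each literal $u(W)$ by a path with new variables,

$$bit_{u_1}(W,U_1),\ bit_{u_2}(U_1,U_2),\ \ldots,\ bit_{u_e}(U_{e-1},U_e).$$

In $C$, delete the literals $u(w)$. For each $u$, take new variables $I_{u,1},\ldots,I_{u,e}$ and $O_{u,1},\ldots,O_{u,e-1}$. Add $bit_{u_1}(w,O_{u,1})$ for all $w$, and add $bit_{u_1}(w,I_{u,1})$ if $u(w)$ was in $C$. For $2\leq i\leq e$, add $bit_{u_i}$ on the pairs

$$(I_{u,i-1},I_{u,i}),\qquad(I_{u,i-1},O_{u,i}),\qquad(O_{u,i-1},O_{u,i}),$$

as far as these variables exist.

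A directed walk of length $e$ from $w$ along the *bit* literals must pass through $I_{u,1},\ldots,I_{u,e}$ for some $u$. So a walk spelling the code of $u$ starts at $w$ iff $u(w)$ was in the old $C$. Each literal with predicate $u$ in the old $T$ or $F$ corresponds to such a walk in the new $T$ or $F$; in $F$, use the pointers toward $W$. Hence a mapping of the new $T$ or $F$ into the new $C$ would restrict to one for the old clauses, and there is none.

Conversely, each substitution of Lemma 4.4 extends to the new clauses. Send the pointer of $U_i$ toward $W$ to $I_{u,i}$, and its other pointer, if there is one, to $O_{u,i}$. The $d^{4r-1}$ literals $\lambda(b,j,h,l)$ thus remain critical, while now $|C\cup T|=O(d^{2r}\log d)$. Lemma 4.1 gives the result. □

## 5. CONCLUSIONS

Restricting the search space by $newsize$ creates false covers, and we have determined how long they can last. Among clauses of at most $m$ literals, all of them are exposed once $2(m+1)^2$ literals are allowed, and one unary function symbol can make a quadratic bound necessary. Over function-free languages of fixed maximal arity $a\geq2$, the exact order is $m^{2-1/(2a-2)}$.

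The lower bounds come from trees. Cycles, which underlie the missing upward covers in [4], always give separators of $O(m^{3/2})$ literals when they occur in a component of the reduced clause $D$ that does not subsume $C$. We have not determined the exact order for an individual function-free language, such as the language with a single binary predicate.
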